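\documentclass{llncs}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\KS}{C}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\KExt}{KExt}
\DeclareMathOperator{\RS}{RS}
\DeclareMathOperator{\PV}{PV}
\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{0,1\}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}

\begin{document}

\title{Kolmogorov Extractors with Weak Seeds and Derandomization without Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Kolmogorov extractors of Zimand and Musatov tolerate almost complete dependency between their inputs, but they are found by exhaustive search. We give a polynomial-time extractor with this tolerance for one long and two short inputs. It takes an $n$-bit string of complexity $m\cdot\poly(\ell)$ and two $\ell$-bit strings, each of complexity at least $c\log n$ given the preceding inputs, where $c$ is a constant. It outputs $m$ bits of complexity at least $m-\poly(\ell)$. One function works for plain complexity, for all space bounds from a fixed polynomial up to $2^n$, and for min-entropy.

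We use it to remove the search from ``naive'' derandomization. Consider the $\PSPACE$ properties that fail for at most a $2^{-n^{\Omega(1)}}$ fraction of $n$-bit strings. All of them have deterministic polynomial-time constructions if and only if there is no constant $a$ such that every language in $\E$ can be decided, at infinitely many input lengths $r$, in space $2^{ar}$ with $ar$ bits of advice. Under this hypothesis we obtain explicit rigid matrices and explicit binary linear codes that asymptotically meet the Gilbert--Varshamov bound.
\end{abstract}

\section{Introduction}
A Kolmogorov extractor turns several strings of moderate complexity into one string that is almost incompressible. The notion goes back to Fortnow et al.~\cite{FHPVW}, who also considered space-bounded complexity. Zimand~\cite{zimand09,zimand10} obtained nearly optimal computable extractors for two strings. They apply even if each string has only logarithmically many bits of information that are absent from the other. Musatov~\cite{musatov} carried these parameters over to complexity with a space bound $s$. His method, naive derandomization, tests the outputs of the Nisan--Wigderson generator one by one until a suitable table appears. The test runs programs of space $s$, so the extractor needs more resources than the programs it has to defeat.

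The same test is an obstacle to explicit constructions in general. Under a suitable hardness assumption, a generator prints a polynomially long list of objects, most of which have a given typical property~\cite{IW,KvM}. For instance, it prints a list of codes, most of which meet the Gilbert--Varshamov bound~\cite{CSW}. But it does not tell us which member of the list to take. Known general methods of producing highly incompressible strings from weaker hardness use advice~\cite{BS,FHPVW}, random bits~\cite{BG} or an NP oracle~\cite{korten}.

This paper has two results. The first one is unconditional. We construct a polynomial-time Kolmogorov extractor for a long string $x$ of length $n$ and two short strings $y$, $z$ of length $\ell$. In place of independence it only requires that $\KS(y\mid x)$ and $\KS(z\mid x,y)$ exceed $c\log n$ for a constant $c$. From $m\cdot\poly(\ell)$ bits of complexity in $x$ it produces $m$ bits with deficiency at most $\poly(\ell)$. The function does not depend on the space bound, which may be anything between a fixed polynomial and $2^n$.

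The second result is a gap theorem. Suppose that for every $a$ some polynomial-time algorithm prints, for all large $n$, an $n$-bit string whose complexity in space $n^a$ is at least $a\log n$. We show that the same is then true with $n-n^{\eps}$ in place of $a\log n$, for every $\eps>0$. Strings of such complexity have every property that can be tested within the space bound and fails with probability well below $2^{-n^{\eps}}$. So a single hypothesis, which says roughly that time cannot be traded for a fixed polynomial amount of space, gives individual rigid matrices, codes, hard truth tables and balanced tables. The hypothesis is unproven, but it is also necessary for the general conclusion.

The closest earlier work is on block sources, in which each block has some min-entropy given the preceding ones. Doron, Moshkovitz, Oh and Zuckerman~\cite{DMOZ} condense sources with many short blocks. Goodman, Li and Zuckerman~\cite{GLZ} handle long blocks. Their explicit condenser works with a constant number of blocks when the entropy rate is constant, and needs more blocks as the rate decreases. They also show, non-constructively, that two blocks suffice. We use their merging procedure. What we add is a way to produce the many blocks it consumes from only three, two of which have logarithmic entropy. Explicit two-source condensers and extractors, such as~\cite{BCDT,li}, address a different regime: their error bounds cover only a dependency that is a small part of the complexity of the inputs.

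Section~\ref{pre} collects the definitions and known results that we use. Section~\ref{main} states the theorems, explains the idea and gives the proofs.

\section{Preliminaries}\label{pre}
\subsection{Kolmogorov complexity}
Logarithms are binary. We write $\KS(x\mid v)$ for the length of a shortest program that prints $x$ on input $v$, for a fixed optimal machine. The complexity $\KS^s(x\mid v)$ admits only programs that work in space $s$. The optimal machine simulates any other one with an additive constant loss in length and a constant factor loss in space. Our space bounds are at least the lengths of the strings involved, so the condition $\KS^s(x\mid v)<k$ can be tested in space $O(s)$. The \emph{deficiency} of $x$ given $v$ is $|x|-\KS(x\mid v)$.

Fewer than $2^k$ strings have complexity less than $k$ given $v$. We also use three elementary facts. In them $a$ and $b$ have length $\poly(n)$, and $v$ is arbitrary.
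\begin{description}
\item[(K1)] $\KS(a\mid v,b)\ge\KS(a\mid v)-\KS(b\mid v)-O(\log n)\ge\KS(a\mid v)-|b|-O(\log n)$.
\item[(K2)] If $v'$ can be computed from $v$ and $O(\log n)$ further bits, then $\KS(a\mid v')\ge\KS(a\mid v)-O(\log n)$.
\item[(K3)] Passing to a prefix increases the deficiency by at most $O(\log n)$.
\end{description}
A sequence $(u_1,\dots,u_r)$ is a \emph{chain over $v$ with margins $k_1,\dots,k_r$} if
\[
\KS(u_j\mid v,u_1,\dots,u_{j-1})\ge k_j\qquad\text{for all } j.
\]

\subsection{Extractors}
A random variable has min-entropy at least $k$ if none of its values has probability above $2^{-k}$. A function $\Ext\colon\bits^n\times\bits^d\to\bits^p$ is a $(k,\eps)$-\emph{extractor} if its output is within statistical distance $\eps$ of uniform whenever the first argument has min-entropy at least $k$ and the second one, the seed, is uniform and independent of the first.

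\begin{theorem}[Guruswami, Umans, Vadhan~\cite{GUV}]\label{guv}
For all $p\le n/2$ and $\eps>0$ there is a $(2p,\eps)$-extractor with $n$ input bits, $p$ output bits and seed length $O(\log n+\log(1/\eps))$, computable in time $\poly(n,\log(1/\eps))$.
\end{theorem}

We use the following \emph{sampling property}. If $A\subset\bits^p$ has density $\alpha$, then fewer than $2^k$ strings $x$ satisfy $\Pr_\sigma[\Ext(x,\sigma)\in A]>\alpha+\eps$. Otherwise the uniform distribution on these strings would violate the definition.

We also need Shoup's theorem~\cite{shoup}: the field $\mathbb{F}_{2^d}$ and an irreducible polynomial of degree $\Delta$ over it can be constructed deterministically in time $\poly(d,\Delta)$.

\subsection{Pseudo-random generators}
Let $\E$ be the class of languages decidable in time $2^{O(r)}$ on inputs of length $r$. The size of an oracle circuit is its number of wires. We use the Nisan--Wigderson generator~\cite{NW} in the following form.

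\begin{theorem}[\cite{IW,KvM}]\label{prg}
Let $B$ be an oracle and $\beta>0$. Suppose that some language in $\E$ requires $B$-oracle circuits of size $2^{\beta r}$ for all large $r$. Then there are functions $G_S\colon\bits^{O(\log S)}\to\bits^S$, computable in time $\poly(S)$, such that for all large $S$ no $B$-oracle circuit of size $S$ distinguishes the output of $G_S$ from uniform with advantage more than $1/S$.
\end{theorem}

\section{Main result}\label{main}
\subsection{Overview}
We begin with the extractor.

\begin{theorem}\label{extractor}
There are a constant $c$ and a polynomial-time algorithm that, for all integers $n\ge4$, $\ell\ge\log n$ and $\ell^c\le m\le n/\ell^c$, computes a function
\[
\KExt\colon\bits^n\times\bits^\ell\times\bits^\ell\to\bits^m
\]
with the following properties.
\begin{enumerate}
\item[(i)] Let $w$ be any string. If $\KS(x\mid w)\ge m\ell^c$, $\KS(y\mid w,x)\ge c\log n$ and $\KS(z\mid w,x,y)\ge c\log n$, then $\KS(\KExt(x,y,z)\mid w)\ge m-\ell^c$.
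\item[(ii)] Let $n^c\le s\le 2^n$. If $\KS^{cs}(x)\ge m\ell^c$, $\KS^{cs}(y\mid x)\ge c\log n$ and $\KS^{cs}(z\mid x,y)\ge c\log n$, then $\KS^s(\KExt(x,y,z))\ge m-\ell^c$.
\item[(iii)] Let $0<\eps<1$ and let $X,Y,Z$ be jointly distributed. Suppose that $X$ has min-entropy at least $m\ell^c+\log(1/\eps)$. Suppose that $Y$ given any value of $X$, and $Z$ given any value of $(X,Y)$, have min-entropy at least $c\log n+\log(1/\eps)$. Then $\KExt(X,Y,Z)$ is $\eps$-close to a distribution of min-entropy at least $m-\ell^c$.
\end{enumerate}
\end{theorem}

For $\ell\gg\log n$ a deficiency of order $\ell$ is unavoidable, by the popular-prefix argument of~\cite[Theorem~3.6]{survey}. We do not know whether one short string would be enough for a polynomial-time construction. Our constant $c$ is very large and we make no attempt to optimize it.

Call a sequence of strings $(u_n)$ \emph{explicit} if a deterministic algorithm prints $u_n$ in time $\poly(n)$. A language belongs to $\text{io-SPACE}(2^{ar})/ar$ if there is a machine working in space $O(2^{ar})$ such that, for infinitely many $r$, some advice of at most $ar$ bits makes it decide the language on all inputs of length $r$.

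\begin{theorem}\label{gap}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] For every constant $a$ we have $\E\not\subseteq\text{\rm io-SPACE}(2^{ar})/ar$.
\item[(b)] For every constant $a$ there is an explicit sequence $u_n\in\bits^n$ such that $\KS^{n^a}(u_n)\ge a\log n$ for all large $n$.
\item[(c)] For all constants $a$ and $\eps>0$ there is an explicit sequence $u_n\in\bits^n$ such that $\KS^{n^a}(u_n)\ge n-n^\eps$ for all large $n$.
\item[(d)] Let $\eps>0$ and let $\mathcal P\in\PSPACE$ contain, for all large $n$, at least a $1-2^{-n^\eps}$ fraction of $\bits^n$. Then there is an explicit sequence such that $u_n\in\mathcal P\cap\bits^n$ for all large $n$.
\end{enumerate}
\end{theorem}

The substance is the implication from (b) to (c). Statement (a) implies the usual hardness assumption of Theorem~\ref{prg} with a $\PSPACE$-complete oracle (Lemma~\ref{kl} below). We do not know the converse.

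\begin{corollary}\label{objects}
Assume statement (a) and fix rational numbers $\eps,\delta\in(0,1/2)$. For all large $n$, each of the following objects can be constructed deterministically in time polynomial in its size:
\begin{enumerate}
\item an $n\times n$ matrix over $\mathbb F_2$ that differs from every matrix of rank at most $n/10$ in more than $n^2/10$ entries;
\item a generator matrix of a binary linear code of length $n$, distance more than $\delta n$ and dimension at least $(1-H(\delta))n-n^\eps$, where $H$ is the binary entropy;
\item the truth table of a function of $n$ variables that requires more than $2^n/n$ binary gates;
\item for polynomial-time computable $k=k(n)\in[\eps n,n]$ and $m=2k-2\lceil\log n\rceil$, a $(2^k,2^k)$-balanced table, that is, a colouring of $\bits^n\times\bits^n$ with $2^m$ colours in which any $2^k$ colours fill less than a $2\cdot2^{k-m}$ fraction of any $2^k\times2^k$ rectangle.
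\end{enumerate}
\end{corollary}

\subsection{Proof idea}
Statement (b) supplies chains. An explicit string can be recomputed in some polynomial space. So a second explicit string that is hard for a larger polynomial space remains hard given the first. We can repeat this only a constant number of times, since the exponent of the running time grows at each step. This is why Theorem~\ref{gap} needs an extractor for a chain of constant length.

Think of the long string as a \emph{source} and of the later members of the chain as \emph{weak seeds}. A source and a weak seed of length $\ell$ give a string whose complexity rate is about $1/\ell$. From such a string one gets $\poly(\ell)$ candidates, one of which is nearly random. The merger of~\cite{GLZ} halves the number of candidates at the price of two members of a chain. So $O(\log\ell)$ weak seeds would be enough, while we have two.

To get more, we use each seed to sample several strings from the source, each $R$ times longer than the previous one. If every sample has new information, the number of seeds doubles. Otherwise some sample has a rate about $R$ times higher than we guaranteed. We then pass to a source of that higher rate and give up half of the seeds. Alternatives of this kind, between a new block and a higher rate, are familiar from seeded extractors~\cite{RSW}.

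Two difficulties remain. We must not run out of seeds, and we cannot tell which case has occurred. Both are resolved by the choice of $R$. With $2^i$ seeds in hand we take $R=\ell^{\Theta(1/i^2)}$. At the lowest level $R$ is so large that the rate cannot rise by this factor. Since $\sum 1/i^2$ converges, all lengths change by only a factor $\poly(\ell)$. And the process ends after $O((\log\log\ell)^2)$ steps, so it has very few possible histories. We run all of them. There are so few results that their own prefixes can serve as the seeds for merging them.

\subsection{Three ways to use a seed}\label{tools}
We fix some conventions for the proof of Theorem~\ref{extractor}(i). Let $L=2^\lambda$ be the least power of two with $L\ge\ell^2$. The constant $c$ is chosen last, and neither the construction nor any hidden constant depends on it. The conditions of the theorem give $n\ge\ell^{2c}\ge2^{2c}$, and hence $\ell\ge2c$. So we may assume that $L$ is as large as we like. As $L\ge\ell\log n$, every term $O(\log n)$ is an arbitrarily small fraction of $L$.

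All strings that we construct have length at most $mL^{O(1)}\le n$. All their numerical parameters together are determined by $O(\log n)$ bits. Padding with zeros changes complexities by $O(\log n)$. In a hypothesis, $O(\log n)$ stands for a sufficiently large absolute multiple of $\log n$.

\begin{lemma}\label{count}
Let $F(x,\sigma)$ be a function on strings of fixed lengths that is computed by a program of length $O(\log n)$. Suppose that for every set $A$ with $|A|<2^a$ at most $2^k$ strings $x$ have more than $2^b$ seeds $\sigma$ with $F(x,\sigma)\in A$. If $\KS(x\mid v)\ge k+O(\log n)$ and $\KS(\sigma\mid v,x)\ge b+O(\log n)$, then $\KS(F(x,\sigma)\mid v)\ge a$.
\end{lemma}
\begin{proof}
Let $A=\{u:\KS(u\mid v)<a\}$. Given $v$ and the parameters, we can enumerate $A$ and hence the exceptional strings $x$. They have complexity at most $k+O(\log n)$ given $v$, so our $x$ is not one of them. Thus at most $2^b$ seeds lead from $x$ into $A$. They can be enumerated given $v$ and $x$, so our $\sigma$ is not one of them.\qed
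\end{proof}

The first function preserves the rate of the \emph{source}, up to a factor of two. Let $p$ and $|x|$ be powers of two with $2|\sigma|\le p\le|x|$. Read $x$ as a polynomial of degree less than $\Delta=2|x|/p$ over $\mathbb F_{2^{p/2}}$, and pad $\sigma$ to an element of this field. Put $\RS_p(x,\sigma)=(\sigma,x(\sigma))\in\bits^p$.

\begin{lemma}\label{rs}
If $\KS(\sigma\mid v,x)\ge O(\log n)$, then
\[
\KS(\RS_p(x,\sigma)\mid v)\ge\frac{p}{2|x|}\KS(x\mid v)-O(\log n).
\]
\end{lemma}
\begin{proof}
If $\Delta$ seeds lead from $x$ into $A$, then $x$ is determined by $\Delta$ elements of $A$. For $|A|<2^a$ there are at most $2^{a\Delta}$ such $x$. Apply Lemma~\ref{count} with $2^b=\Delta$ and $a=\lfloor(\KS(x\mid v)-O(\log n))/\Delta\rfloor$.\qed
\end{proof}

The second function inherits the rate of the \emph{seed}. It is the Parvaresh--Vardy encoding~\cite{PV}, and the argument below is that of~\cite{GUV}. Let $\mathbb F=\mathbb F_{2^{|\sigma|}}$. Read $x$ as a polynomial $f\in\mathbb F[T]$ of degree less than $\Delta=\lceil|x|/|\sigma|\rceil$. Fix an irreducible polynomial $P$ of degree $\Delta$, and let $f_j=f^{2^{bj}}\bmod P$. Put
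\[
\PV_{t,b}(x,\sigma)=(f_0(\sigma),\dots,f_{t-1}(\sigma))\in\bits^{t|\sigma|}.
\]
It is computable by repeated squaring in time $\poly(|x|,|\sigma|,t,b)$.

\begin{lemma}\label{pv}
If $\KS(x\mid v)\ge tb+O(\log n)$ and $\KS(\sigma\mid v,x)\ge b+O(\log n)$, then $\KS(\PV_{t,b}(x,\sigma)\mid v)\ge tb$.
\end{lemma}
\begin{proof}
Let $A\subset\mathbb F^t$ and $|A|<2^{tb}$. By counting coefficients, there is a nonzero polynomial $Q(Z_0,\dots,Z_{t-1})$ of degree less than $2^b$ in each variable that vanishes on $A$. Suppose that more than $t\Delta2^b$ seeds lead from $x$ into $A$. Then $Q(f_0,\dots,f_{t-1})$ has more roots than its degree, so it is the zero polynomial. Hence $f$, as an element of the field $\mathbb F[T]/(P)$, is a root of $Q(Z,Z^{2^b},\dots,Z^{2^{b(t-1)}})$. This univariate polynomial has degree less than $2^{tb}$. It is nonzero, because distinct monomials of $Q$ give distinct powers of $Z$. So there are fewer than $2^{tb}$ such $x$, and Lemma~\ref{count} applies.\qed
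\end{proof}

It follows that weak seeds can be exchanged for strings with any prescribed margins, provided the source is large enough.

\begin{lemma}\label{refill}
Let $(X,\sigma_1,\dots,\sigma_r)$ be a chain over $v$ in which every $\sigma_j$ has length and margin at least $L$. Let $u_j=\PV_{t_j,1}(X,\sigma_j)$. If $\KS(X\mid v)\ge2\sum_j|u_j|$, then $(u_1,\dots,u_r)$ is a chain over $v$ with margins $t_1,\dots,t_r$.
\end{lemma}
\begin{proof}
Let $v_j=(v,u_1,\dots,u_{j-1})$. By (K1), $\KS(X\mid v_j)\ge2|u_j|-O(\log n)\ge t_j+L/2$. By (K2), $\KS(\sigma_j\mid v_j,X)\ge L/2$. Apply Lemma~\ref{pv} with condition $v_j$.\qed
\end{proof}

The third function needs a seed of high rate.

\begin{lemma}\label{ext}
There are a constant $\eta\le1/4$, which is a power of two, and polynomial-time functions $\Ext_p(x,\sigma)\in\bits^p$ with the following property. If $L\le|\sigma|\le p$, $\KS(x\mid v)\ge3p$ and $\KS(\sigma\mid v,x)\ge(1-\eta)|\sigma|$, then $\KS(\Ext_p(x,\sigma)\mid v)\ge p-|\sigma|$.
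\end{lemma}
\begin{proof}
Let $d=|\sigma|$. Take the extractor of Theorem~\ref{guv} with $\eps=2^{-2\eta d}$. For a small enough constant $\eta$ its seed length is at most $d$, and we ignore the surplus bits of $\sigma$. A set $A$ with $|A|<2^{p-d}$ has density less than $\eps$. By the sampling property, fewer than $2^{2p}$ strings $x$ have more than $2^{(1-2\eta)d+1}$ seeds leading into $A$. Apply Lemma~\ref{count}.\qed
\end{proof}

\subsection{Merging candidates}\label{merging}
Put $\gamma=\eta^2/8$ and $K=2/\gamma^2$. Call a string $a$ \emph{good given $v$} if its deficiency given $v$ is at most $\gamma|a|$. The next lemma is the merger of Goodman, Li and Zuckerman~\cite{GLZ}, restated for individual strings.

\begin{lemma}\label{merge}
Let $d\ge L^2$ be a power of two. Let $(u_1,\dots,u_{2h})$ be a chain over $v$ with all margins $5K^hd$. Suppose that in a list of $2^h$ strings of length $d$ at least one is good given $(v,u_1,\dots,u_{2h})$. Then from the list and the chain one can compute in polynomial time a string of length $K^hd$ that is good given $v$.
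\end{lemma}
\begin{proof}
It is enough to treat $h=1$. Indeed, for larger $h$ we split the list into pairs, merge every pair using $u_{2h-1}$ and $u_{2h}$, and continue with the shorter chain.

Let the chain be $(X,Y)$, let the list be $a_1,a_2$, and let $p=Kd$. Let $a_1'$ be the prefix of $a_1$ of length $\eta d/4$. Put $d_2=2d/\eta$ and $d_1=4d_2/\eta=d/\gamma$. Define
\[
b_1=\Ext_{d_1}(Y,a_1'),\quad b_2=\Ext_{d_2}(Y,a_2),\quad
e_1=\Ext_p(X,b_1),\quad e_2=\Ext_p(X,b_2).
\]
The output is $e_1\oplus e_2$. We first show that for $(i,j)=(1,2)$ or $(i,j)=(2,1)$,
\begin{equation}\label{sep}
\KS(b_i\mid v,X,b_j)\ge(1-\eta/2)d_i .
\end{equation}

Suppose that $a_1$ is good. By (K3), the deficiency of $a_1'$ given $(v,X,Y)$ is at most $\gamma d+O(\log n)\le\eta|a_1'|$. Lemma~\ref{ext} gives $\KS(b_1\mid v,X)\ge d_1-d$. By (K1), the deficiency of $b_1$ given $(v,X,b_2)$ is at most $d+d_2+O(\log n)\le2d_2=\eta d_1/2$.

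Suppose that $a_2$ is good. The string $b_1$ is computed from $Y$ and $a_1'$. By (K1) and (K2), the deficiency of $a_2$ given $(v,X,b_1,Y)$ is at most $\gamma d+\eta d/4+O(\log n)\le\eta d$. Also $\KS(Y\mid v,X,b_1)\ge5p-d_1-O(\log n)\ge3d_2$. Lemma~\ref{ext} gives $\KS(b_2\mid v,X,b_1)\ge d_2-d=(1-\eta/2)d_2$. This proves~\eqref{sep}.

The string $e_j$ is computed from $X$ and $b_j$. So \eqref{sep} and (K2) give $\KS(b_i\mid v,e_j,X)\ge(1-\eta)d_i$, while (K1) gives $\KS(X\mid v,e_j)\ge3p$. By Lemma~\ref{ext}, $\KS(e_i\mid v,e_j)\ge p-d_i$. Hence the deficiency of $e_1\oplus e_2$ given $v$ is at most $d_1+O(\log n)\le2d/\gamma=\gamma p$.\qed
\end{proof}

This settles the case of many weak seeds.

\begin{lemma}\label{many}
For every positive integer $a$ there are an integer $a'$ and a power of two $D=D(L)$, with $L^2\le D\le L^{a'}$, such that the following holds for large $L$. Let $(X,\sigma_1,\dots,\sigma_r)$ be a chain over $v$ with $r\ge\lambda^2$. Suppose that $X$ has margin $L^{a'}$ and every $\sigma_j$ has length $L^a$ and margin $L$. Then from the chain one can compute in polynomial time a string of length $LD$ whose deficiency given $v$ is at most $D$.
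\end{lemma}
\begin{proof}
Take the extractor of Theorem~\ref{guv} with $3L^{a+2}$ input bits, $L^2$ output bits and error $1/4$. Let $h=O(a\lambda)$ be its seed length, and put $D=K^hL^2$. For large $L$ we have $2h+2\le r$. Lemma~\ref{refill} gives a chain $(u_0,u_1,\dots,u_{2h},u_{2h+1})$ over $v$ with margins $3LD,5D,\dots,5D,3L^2$. Its total length is $L^{O(a)}$, and we choose $a'$ so that $L^{a'}$ is at least twice this length.

Apply the extractor to $u_{2h+1}$ with all $2^h$ seeds. Let $v'=(v,u_0,\dots,u_{2h})$, and let $A$ be the set of $L^2$-bit strings of complexity less than $L^2-1$ given $v'$. Its density is less than $1/2$. So fewer than $2^{2L^2}$ inputs have all their outputs in $A$, and these inputs can be enumerated given $v'$. The string $u_{2h+1}$ is too complex to be one of them. Thus one of the $2^h$ outputs is good given $v'$.

Lemma~\ref{merge} turns the outputs into a string $g$ of length $D$ that is good given $(v,u_0)$. By Lemma~\ref{ext}, $\Ext_{LD}(u_0,g)$ is the required string.\qed
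\end{proof}

\subsection{Multiplying the seeds}\label{walk}
A \emph{position} over $v$ of \emph{type} $(i,N,d,\rho)$ and with \emph{seed margin} $\beta$ is a chain $(X,\sigma_1,\dots,\sigma_{2^i})$ over $v$ in which $X$ has length $N$ and margin $\rho N$, and every seed $\sigma_j$ has length $d$ and margin $\beta$. We call $i$ the \emph{level}. The numbers $N$, $d$ and $\rho$ are integer powers of two. Since $\KS(X\mid v)<2N$, every position has $\rho\le1$.

Let $R\ge2^8$ be a power of two, and suppose that
\begin{equation}\label{room}
i\ge2,\qquad 2^{i+5}\le L,\qquad \rho d\ge L^2,\qquad \rho N\ge LR^{10}d .
\end{equation}
Put $\rho'=2^{-8}\rho R$ and define
\[
X'=\RS_{N/R}(X,\sigma_1),\qquad
u_{j,q}=\RS_{R^qd}(X,\sigma_j)\quad(2\le j\le2^{i-1},\ 1\le q\le8).
\]
There are $8(2^{i-1}-1)\ge2^{i+1}$ strings $u_{j,q}$. We order them lexicographically by $(j,q)$. Each of the following \emph{moves} produces a new sequence and declares a type for it.
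\begin{description}
\item[Up.] Take $X'$ and the first $2^{i+1}$ strings $u_{j,q}$, padded to length $R^8d$. The declared type is $(i+1,N/R,R^8d,\rho/4)$.
\item[Down.] Take $X'$ and the last $2^{i-1}$ seeds. The declared type is $(i-1,N/R,d,\rho')$.
\item[Down through $(j,q)$.] Take $\PV_{t,b}(X',u_{j,q})$ with $t=N/(R^{q+2}d)$ and $b=\rho'R^qd$, and the last $2^{i-1}$ seeds. The declared type is $(i-1,N/R^2,d,\rho')$.
\end{description}

\begin{lemma}\label{step}
Suppose that a position satisfies \eqref{room} and has seed margin $\beta\in[L,L^2]$. Then at least one move produces a position over $v$ of the declared type with seed margin $\beta-L$.
\end{lemma}
\begin{proof}
In every downward move the new source is computed from $X$ and the first $2^{i-1}$ seeds. By (K2) the remaining seeds keep margin $\beta-L$. So for these moves only the complexity of the new source needs to be checked. By Lemma~\ref{rs},
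\begin{equation}\label{newsource}
\KS(X'\mid v)\ge\frac{\rho N}{2R}-O(\log n)\ge\frac\rho4\cdot\frac NR .
\end{equation}
If $\KS(X'\mid v)\ge\rho N/4$, then the move ``down'' works, since $\rho N/4\ge\rho'N/R$.

Assume that $\KS(X'\mid v)<\rho N/4$. Let $v_j$ consist of $v$, $X'$ and all $u_{j',q}$ with $j'<j$. The total length of all the strings $u_{j',q}$ is at most $2^{i+2}R^8d\le\rho N/8$. So (K1) gives $\KS(X\mid v_j)\ge\rho N/2$. By (K2), $\KS(\sigma_j\mid v_j,X)\ge L/2$. Hence Lemma~\ref{rs} gives
\begin{equation}\label{samples}
\KS(u_{j,q}\mid v_j)\ge\frac\rho8R^qd\qquad\text{for all } j \text{ and } q.
\end{equation}

Suppose that $\KS(u_{j,q}\mid v_j)\ge2\rho'R^qd$ for some $(j,q)$. In the notation of the move ``down through $(j,q)$'', we get $\KS(u_{j,q}\mid v,X')\ge2b-O(\log n)$, where $b\ge L^2$. Moreover, $tb=2^{-8}\rho N/R$, so $\KS(X'\mid v)\ge2tb$ by~\eqref{newsource}. By Lemma~\ref{pv}, the new source has complexity at least $tb=\rho'N/R^2$ given $v$. Thus this move works.

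In the remaining case, whenever $q'<q$ we have
\[
\KS(u_{j,q'}\mid v_j)<2^{-7}\rho R^{q'+1}d\le2^{-7}\rho R^qd .
\]
There are at most seven such $q'$. By \eqref{samples} and (K1),
\[
\KS(u_{j,q}\mid v_j,u_{j,1},\dots,u_{j,q-1})
\ge\Bigl(\frac18-\frac7{128}\Bigr)\rho R^qd-O(\log n)\ge2L^2 .
\]
Together with \eqref{newsource}, this shows that the move ``up'' works.\qed
\end{proof}

Now we choose the ratios. Put $I=\lceil2\log\lambda\rceil$. A move from level $i$ will use
\[
R=2^{r_i},\qquad r_i=\lceil256\lambda/i^2\rceil .
\]
For large $L$ we have $r_i\ge20$ for all $i\le I$. The initial type is
\begin{equation}\label{initial}
(2,\ N_0,\ L^{18},\ L^{-16}),
\end{equation}
where $N_0\ge L^{5000}$ is a power of two. A sequence of moves determines the declared types without reference to any strings. Call the sequence \emph{legal} if each of its moves starts at a level between $2$ and $I-1$, and all declared types have $\rho\le1$. A \emph{plan} is a legal sequence that ends at level $I$.

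\begin{lemma}\label{legal}
A legal sequence has at most $3I^2$ moves and never goes down from level $2$. All its types satisfy $d\le L^{3218}$ and $\rho N\ge N_0L^{-817}$, as well as \eqref{room} with $R=2^{r_i}$. There are $2^{O(I^3)}$ plans.
\end{lemma}
\begin{proof}
An upward move decreases $\log\rho$ by $2$. A downward move from level $i$ increases it by $r_i-8$. The number of upward moves exceeds the number of downward moves by at most $I$. Since $\log\rho$ starts at $-16\lambda$ and ends at a value not above $0$,
\[
\sum_{\text{down}}(r_i-10)\le16\lambda+2I,
\qquad\text{and so}\qquad
\sum_{\text{down}}r_i\le32\lambda+4I\le48\lambda .
\]
As $r_2=64\lambda$, there is no downward move from level $2$. As $r_i\ge256\lambda/I^2$, there are fewer than $I^2$ downward moves, and hence at most $3I^2$ moves in all. Each move is chosen from at most $2^{I+2}$ options, which bounds the number of plans.

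Between two upward moves from level $i$ there is a downward move from level $i+1$. Also $r_i\le3r_{i+1}$ for $i\ge2$. Therefore
\[
\sum_{\text{up}}r_i\le\sum_{i=2}^{I}r_i+3\cdot48\lambda\le166\lambda+144\lambda .
\]
So the product of the ratios of all moves is at most $L^{400}$. It follows that $d\le L^{18+3200}$ and $N\ge N_0L^{-800}$ throughout. Moreover, $\rho\ge L^{-16}4^{-3I^2}\ge L^{-17}$.

It remains to check \eqref{room}. We have $2^{i+5}\le64\lambda^2\le L$. The product $\rho d$ starts at $L^2$ and no move decreases it. Finally, $R\le L^{64}$, so $LR^{10}d\le L^{3859}\le N_0L^{-817}$.\qed
\end{proof}

In particular, every plan can be executed in polynomial time on any strings of the initial lengths.

\begin{lemma}\label{plan}
For every position over $v$ of type \eqref{initial} with seed margin $L^2$, some plan produces a position over $v$ of its declared type with seed margin $L$. This position has $2^I\ge\lambda^2$ seeds.
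\end{lemma}
\begin{proof}
Apply Lemma~\ref{step} repeatedly until level $I$ is reached. Every type that occurs belongs to an actual position, so it has $\rho\le1$. Thus the sequence of moves made so far is always legal. By Lemma~\ref{legal}, the level stays at least $2$, condition \eqref{room} holds, and the seed margin stays at least $L^2-3I^2L\ge L$. So the next move is always possible. A legal sequence has at most $3I^2$ moves, so the process reaches level $I$.\qed
\end{proof}

\subsection{Completion of the construction}\label{completion}
We now prove Theorem~\ref{extractor}(i). Let $a'$ and $D$ be given by Lemma~\ref{many} for $a=3218$, and put $N_0=L^{5000+a'}$.

\paragraph{The initial position.}
Pad $y$ and $z$ to length $L$. Let $t=2(3mL^{16}+L^{20}D^2+N_0)$. We take $c$ so large that $2tL\le m\ell^c$. Define
\[
U=\PV_{t,1}(x,y),\qquad z_j=\PV_{L^{2j+1},1}(x,z)\quad(1\le j\le7).
\]
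By Lemma~\ref{pv}, $\KS(U\mid w)\ge t$. By (K1), $\KS(x\mid w,U)\ge tL-O(\log n)$. By (K2), $\KS(z\mid w,U,x)\ge c\log n-O(\log n)$. So for large $c$ Lemma~\ref{pv} gives $\KS(z_j\mid w,U)\ge L^{2j+1}$. The strings $z_1,\dots,z_{j-1}$ have total length at most $2L^{2j}$. Pad all $z_j$ to length $L^{16}$. By (K1), $(U,z_1,\dots,z_7)$ is a chain over $w$ in which every $z_j$ has margin $2L^2$.

Apply Lemma~\ref{refill} to $(U,z_1,z_2,z_3)$. We get a chain $(W,V,X)$ over $w$ with margins
\[
3m,\qquad L^4D^2,\qquad N_0L^{-16}.
\]
Its total length is $t/2$, as the lemma requires, and $|X|=N_0$. Pad $z_4,\dots,z_7$ to length $L^{18}$. By (K2), $(X,z_4,\dots,z_7)$ is a position over $(w,W,V)$ of type \eqref{initial} with seed margin $L^2$.

\paragraph{One candidate for each plan.}
For every plan $\pi$, execute $\pi$ on this position, pad the resulting seeds to length $L^{3218}$, and run the algorithm of Lemma~\ref{many}. This gives a string $g_\pi$ of length $LD$. Let $\pi^*$ be the plan provided by Lemma~\ref{plan}. Its final source has margin at least $N_0L^{-817}\ge L^{a'}$. Its seeds have margin $L^2-3I^2L$, and so at least $L$ after padding. Hence $g_{\pi^*}$ has deficiency at most $D$ given $(w,W,V)$. Repeating some candidates if necessary, we assume that there are $2^h$ of them, where $h=O(I^3)$.

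\paragraph{Merging the candidates.}
Put $p_j=D\,(2^{h+2}/\gamma)^j$ for $0\le j\le2h+1$. Since $h^2=O((\log\lambda)^6)=o(\lambda)$, we have $p_{2h+1}\le LD$ and $K^h\le L$ for large $L$. For $j\ge1$, let $\tau_j$ be the concatenation of the prefixes of length $p_j$ of all the candidates.

The strings $\tau_1,\dots,\tau_{j-1}$ are determined by the last of them, whose length is $2^hp_{j-1}$. By (K3) and (K1), the deficiency of the prefix of $g_{\pi^*}$ of length $p_j$, given $(w,W,V,\tau_1,\dots,\tau_{j-1})$, is at most
\begin{equation}\label{prefix}
D+2^hp_{j-1}+O(\log n)\le\gamma p_j/2+O(\log n).
\end{equation}
This prefix is determined by $\tau_j$ and $O(\log n)$ further bits. So $(V,\tau_1,\dots,\tau_{2h})$ is a chain over $(w,W)$ in which every $\tau_j$ has margin $L$.

Use Lemma~\ref{refill} to obtain from it a chain $(u_1,\dots,u_{2h})$ over $(w,W)$ with all margins $5K^hp_{2h+1}\le5L^2D$. The lemma applies, because $|\tau_j|\le LD$ for $j\le2h$ and
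\[
2\sum_j|u_j|\le20hL^3D^2\le L^4D^2\le\KS(V\mid w,W).
\]
By \eqref{prefix} with $j=2h+1$ and by (K2), the prefix of $g_{\pi^*}$ of length $p_{2h+1}$ is good given $(w,W,u_1,\dots,u_{2h})$. Apply Lemma~\ref{merge} to the prefixes of this length of all the candidates. The result is a string $g$ with $L^2\le|g|\le L^2D$ that is good given $(w,W)$.

\paragraph{The output.}
We take $c$ so large that $L^2D\le\ell^c$, and define
\[
\KExt(x,y,z)=\Ext_m(W,g).
\]
By Lemma~\ref{ext}, its complexity given $w$ is at least $m-|g|\ge m-\ell^c$. The algorithm uses neither $w$ nor $\pi^*$. It executes at most $2^h\le L$ plans, and every step takes polynomial time. This proves part~(i).

\subsection{Space-bounded complexity and min-entropy}\label{space}
The other two parts follow from a balancing property of $\KExt$, in the spirit of~\cite{zimand10,musatov}. Let $c_1$ be an integer for which part~(i) holds. Part~(i) then holds for every $c\ge c_1$. Put $k=m\ell^{c_1}$, $m'=m-2\ell^{c_1}$ and $b=\lceil c_1\log n\rceil$.

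Fix a set $A\subset\bits^m$. Call a pair $(x,y)$ \emph{saturated} if $\KExt(x,y,z)\in A$ for at least $2^b$ strings $z$. Call $x$ \emph{saturated} if $(x,y)$ is saturated for at least $2^b$ strings $y$.

\begin{lemma}\label{balance}
If $|A|\le2^{m'}$, then fewer than $2^k$ strings $x$ are saturated.
\end{lemma}
\begin{proof}
Assume the contrary, and let $w$ be a list of the elements of $A$. By counting, there is a saturated $x$ with $\KS(x\mid w)\ge k$. Next, there is $y$ such that $(x,y)$ is saturated and $\KS(y\mid w,x)\ge b$. Finally, there is $z$ such that $\KExt(x,y,z)\in A$ and $\KS(z\mid w,x,y)\ge b$. Every element of $A$ has complexity at most $m'+O(1)$ given $w$. This contradicts part~(i).\qed
\end{proof}

So if $|A|\le2^{m'}$ and $\KExt(x,y,z)\in A$, then one of three events occurs:
\begin{enumerate}
\item $x$ is one of fewer than $2^k$ saturated strings;
\item $x$ is not saturated, and $y$ is one of fewer than $2^b$ strings that form a saturated pair with it;
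\item $(x,y)$ is not saturated, and $z$ is one of fewer than $2^b$ strings that lead from it into $A$.
\end{enumerate}

To prove part~(ii), round $s$ up to a power of two $s'$, which can be specified by $O(\log n)$ bits. Let $A=\{u\in\bits^m:\KS^{s'}(u)<m'\}$. Membership in $A$ can be tested in space $O(s)$. For large $c$ the function $\KExt$ is computable in space $n^c\le s$. So saturation can also be tested in space $O(s)$, by counting. In each of the three events, the string concerned can be recovered in space $O(s)$ from its ordinal number, the parameters and the preceding inputs. This gives, respectively,
\[
\KS^{O(s)}(x)\le k+O(\log n),\qquad \KS^{O(s)}(y\mid x)\le b+O(\log n),
\]
or $\KS^{O(s)}(z\mid x,y)\le b+O(\log n)$. For large $c$ each of these contradicts the hypothesis. Hence $\KS^s(\KExt(x,y,z))\ge m'\ge m-\ell^c$.

To prove part~(iii), let $A$ be the set of outputs whose probability exceeds $2^{-m'}$. Then $|A|<2^{m'}$. For $c\ge c_1+2$ each of the three events has probability at most $\eps/3$. So $A$ has probability at most $\eps$. Moving the excess mass from $A$ to lighter points gives a distribution of min-entropy at least $m'$. This finishes the proof of Theorem~\ref{extractor}.

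\subsection{Derandomization without search}\label{nosearch}
We turn to Theorem~\ref{gap}. We may assume that the constants $a$ in its statements are integers greater than $1$. We start with the routine implications.

Assume (a), and take a language in $\E$ that witnesses it for the constant $2a$. Let $u_n$ be its truth table on inputs of length $r=\lfloor\log n\rfloor$, padded to length $n$. A program for $u_n$ of length less than $a\log n\le2ar$ that works in space $n^a\le2^{2ar}$ can serve as advice for length $r$. So such programs exist for only finitely many $n$, which is~(b).

Assume (b), and take $(u_n)$ for the constant $a+1$. The language whose truth table at length $r$ is $u_{2^r}$ belongs to $\E$. If it were in $\text{io-SPACE}(2^{ar})/ar$, then for infinitely many $n=2^r$ we would have $\KS^{O(n^a)}(u_n)\le ar+O(\log r)$. This is false, so (a) holds.

Assume (c), and let $\mathcal P$ and $\eps$ be as in (d). An $n$-bit string outside $\mathcal P$ can be recovered from $n$ and its ordinal number in space $n^a$, for some constant $a$. So its complexity in this space is at most $n-n^\eps+O(\log n)$. Statement (c) with $\eps/2$ now gives~(d). Finally, (d) implies (b): take for $\mathcal P$ the set of strings $u$ with $\KS^{|u|^a}(u)\ge|u|/2$.

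It remains to derive (c) from (b). We assume (b) in the next three lemmas.

\begin{lemma}\label{fresh}
Let $(v_n)$ be an explicit sequence, and let $a$ and $e$ be positive integers. There is an explicit sequence $(y_n)$ such that $|y_n|=\lceil n^{1/e}\rceil$ and $\KS^{n^a}(y_n\mid v_n)\ge a\log n$ for all large $n$.
\end{lemma}
\begin{proof}
Let $v_n$ be printable in time $n^{a_1}$. It can then be recomputed from $n$ in the same space. So for large $n$ the inequality $\KS^{n^a}(y\mid v_n)<a\log n$ implies $\KS^{n^{a+a_1+1}}(y)<(a+3)\log n$. Take $(u_n)$ from (b) for the constant $e(a+a_1+3)$, and put $y_n=u_{\lceil n^{1/e}\rceil}$.\qed
\end{proof}

The next lemma is the standard tableau argument, see~\cite{KL,miltersen}. Let $B$ be the language of true quantified Boolean formulas.

\begin{lemma}\label{kl}
The hypothesis of Theorem~\ref{prg} holds for the oracle $B$.
\end{lemma}
\begin{proof}
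Take $(u_n)$ from (b) for $a=2$. Let a one-tape machine compute $u_n$ from $1^n$ in time $n^e$. For large $n$ its computation tableau can be written with at most $n^{3e}$ bits. Consider the language whose truth table at length $r$ is the padded tableau for $n=2^{\lfloor r/(3e)\rfloor}$. It belongs to $\E$.

Suppose that at length $r$ it has a $B$-oracle circuit of size $\sqrt n$. Such circuits can be stored and evaluated in space $O(n)$. Given $r$, go through all of them. For each one, check that the table it describes has the correct first row and obeys the local rules of the machine. A circuit that passes describes the true tableau, and we read $u_n$ from the last row. Hence $\KS^{n^2}(u_n)=O(\log r)<2\log n$, which is possible for only finitely many $r$. So for all large $r$ the circuit size exceeds $\sqrt n\ge2^{r/(6e)-1}$.\qed
\end{proof}

The generator gives a list whose length is a polynomial that depends on the space bound. One weak seed removes this dependence.

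\begin{lemma}\label{source}
For every integer $a\ge2$ there is an explicit sequence $(x_n)$ such that $|x_n|=n^2$ and $\KS^{n^a}(x_n)\ge n/2$ for all large $n$.
\end{lemma}
\begin{proof}
Call $u\in\bits^n$ \emph{hard} if $\KS^{n^{a+1}}(u)\ge n-2$. At least three quarters of all strings are hard. Hardness is a $\PSPACE$ property, so it is recognized by $B$-oracle circuits of polynomial size. By Lemma~\ref{kl} and Theorem~\ref{prg}, one can print in polynomial time a list of $2^t$ strings of length $n$, with $t=O(\log n)$, at least half of which are hard.

Take the extractor of Theorem~\ref{guv} with $\lceil n^{1/e}\rceil$ input bits, $t$ output bits and error $1/4$. For a large enough absolute constant $e$ and all large $n$, it has at most $n$ seeds. Thus every input $y$ selects at most $n$ members of the list. By the sampling property, fewer than $2^{2t}$ inputs select no hard member. These inputs can be enumerated in polynomial space. So they satisfy $\KS^{n^{a_1}}(y)<a_1\log n$ for some constant $a_1$.

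Lemma~\ref{fresh}, with empty $v_n$, gives an explicit $y_n$ that is not one of them. Let $x_n$ be the concatenation of the members selected by $y_n$, padded to length $n^2$. One of its blocks is hard, so $\KS^{n^a}(x_n)\ge n-O(\log n)$.\qed
\end{proof}

Now fix $a$ and $\eps\in(0,1)$, and let $c$ be the constant of Theorem~\ref{extractor}. We construct a string of a given length $m$. Put $n=m^6$, $s=n^{a+c}$ and $\ell=\lceil m^{1/e}\rceil$, where $e>c/\eps$ is an integer. For large $m$ we have $\ell^c\le m^\eps$, and the parameters satisfy the conditions of Theorem~\ref{extractor}(ii).

Lemma~\ref{source}, at index $m^3$, gives an explicit $x\in\bits^n$ with $\KS^{cs}(x)\ge m^3/2\ge m\ell^c$. Lemma~\ref{fresh} gives an explicit $y\in\bits^\ell$ with $\KS^{cs}(y\mid x)\ge c\log n$. The pair $(x,y)$ is again explicit. So a second use of Lemma~\ref{fresh} gives an explicit $z\in\bits^\ell$ with $\KS^{cs}(z\mid x,y)\ge c\log n$. The string $u_m=\KExt(x,y,z)$ is explicit, and for all large $m$,
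\[
\KS^{m^a}(u_m)\ge\KS^s(u_m)\ge m-m^\eps .
\]
This is statement (c), and Theorem~\ref{gap} is proved.

\begin{proof}[of Corollary~\ref{objects}]
Encode the objects by strings of length $n^2$, $n^2$, $2^n$ and $2^{3n}$ respectively, ignoring surplus bits. Let all strings of other lengths have the property. All four properties are in $\PSPACE$. By (d), it is enough to bound the probability that a random object fails.

(1) There are at most $2^{n^2/5}$ matrices of rank at most $n/10$, and at most $2^{0.47n^2}$ ways to change at most $n^2/10$ entries. So the probability of failure is at most $2^{-0.3n^2}$.

(2) Let $M\le2^{H(\delta)n}$ be the volume of a Hamming ball of radius $\delta n$. Take dimension $k=n-\lceil\log M\rceil-\lceil n^{\eps/2}\rceil$. Some nonzero message has a codeword of weight at most $\delta n$ with probability at most $2^{k-n}M\le2^{-n^{\eps/2}}$.

(3) By the usual count, circuits with $g=\lfloor2^n/n\rfloor$ gates compute at most $(O(g))^g$ functions. They form a fraction $2^{-\Omega(2^n\log n/n)}$ of all functions.

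(4) For a fixed rectangle and a fixed set of colours, the expected number of cells with these colours is $2^{3k-m}\ge n^22^k$. By the Chernoff bound, twice this value is reached with probability at most $\exp(-n^22^k/3)$. There are at most $2^{4n2^k}$ choices of the rectangle and the colours. So for large $n$ the probability of failure is at most $2^{-2^k}\le2^{-2^{\eps n}}$.\qed
\end{proof}

\end{document}
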